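# A short proof of the Conditioned Greedy guarantee for maximum DS decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum DS decomposition asks for a set maximizing the difference $f-g$ of two monotone submodular functions. Chen, Yang, Gao and Jin proposed the Conditioned Greedy algorithms for this problem and analyzed them through a surrogate objective. We prove their main theorem by splitting the optimum into $k$ parts, comparing each step with the average part, and adding the resulting inequalities. No surrogate objective, increment identity or case analysis is needed. The proof covers all admissible parameters $A(i),B(i)$ and also applies to the random algorithm. It gives the cost coefficient $B(1)(1-c_g)$, where $c_g$ is the curvature of $g$. This implies the published bound, whose coefficient is $B(0)-c_g$, whenever $B(0)\le 1$. For $B(0)>1$ we show that the published bound is false unless $A\equiv0$.

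**Keywords:** DS decomposition · Conditioned Greedy · Curvature

## 1 Introduction

The analysis of greedy submodular maximization goes back to Nemhauser et al. (1978) [11], who obtained the ratio $1-e^{-1}$ for a monotone submodular function under a cardinality constraint. Their argument rests on the fact that the best element is no worse than an average element of the optimum. Conforti and Cornuéjols (1984) [4] refined the ratio using curvature.

Many objectives are not submodular. However, Iyer and Bilmes (2012) [9] showed that every set function is a difference $f-g$ of monotone submodular functions. Chen et al. (2020) [2] gave deterministic and random Conditioned Greedy algorithms for such a difference. Iteration $i$ of these algorithms weighs $f$ by a parameter $A(i)$ and $g$ by a parameter $B(i)$. The main result, Theorem 2 of [2], states that the deterministic output $S_k$ satisfies

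$$A(k)f(S_k)-(B(0)-c_g)\,g(S_k)\ \ge\ \frac1k\sum_{i=1}^{k}\big[A(i)f(OPT)-B(i)g(OPT)\big].\tag{1}$$

This paper makes three contributions.

- **A direct proof.** A two-line comparison, summed over the iterations, proves (1) with the coefficient $B(1)(1-c_g)$. It uses only two elementary facts, which we also prove.
- **The exact range of (1).** Inequality (1) holds on all instances if and only if $B(0)\le1$ or $A\equiv0$. Our theorem implies it throughout this range and remains true outside it.
- **The remaining guarantees.** The same comparison handles the random algorithm. All four special guarantees of [2] then follow by substitution.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 contains the main proof, and Section 4 applies it to two choices of parameters. Sections 5 and 6 do the same for the random algorithm. Section 7 concludes.

## 2 Related Works

Sviridenko et al. (2017) [13] studied sums of a monotone submodular function and a modular function. Feldman (2018) [7] introduced time-varying weights for that problem.

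Harshaw et al. (2019) [8] used such weights in Distorted Greedy, which for submodular $f$ is Conditioned Greedy with modular $g$, geometric $A$ and $B\equiv1$. Theirs is the closest earlier proof, and the simplest one we know. It defines two auxiliary functions $\Phi$ and $\Psi$. One lemma computes the increment of $\Phi$, treating acceptance and rejection separately. A second lemma bounds $\Psi$ from below, and the two are combined and summed. Chen et al. [2] follow this plan, with an additional error term caused by the variation of $B$.

Lu et al. (2021) [10] extended the distorted objective to non-monotone functions, and Deng et al. (2024) [5] proved a family of simultaneous guarantees for Distorted Greedy. Perrault et al. (2021) [12] analyzed a ratio greedy algorithm for DS maximization. Chen and Kuhnle (2026) [3] analyzed greedy with pruning for submodular functions that may be negative. These works concern other algorithms or other guarantees.

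Our ingredients are known. Averaging over the optimum comes from [11], and weights that make the sum telescope come from [7, 8]. Our empty parts play the role of the dummy elements of Buchbinder et al. (2014) [1]. Property 1(a) below is the usual modular approximation under bounded curvature (see [13]). Property 1(b) is a form of the basic inequality of [11] and of the sampling lemma of Feige et al. (2011) [6]. Our contribution is a more direct route from these ingredients to the theorem, together with the corrected coefficient.

## 3 Analysis of Deterministic Conditioned Greedy

Let $\Omega$ be a set of $n\ge 1$ elements. Let $f,g:2^\Omega\to\mathbb R$ be monotone non-decreasing and submodular, with $f(\emptyset)=g(\emptyset)=0$. Write $f(u\mid S)=f(S\cup\{u\})-f(S)$, and likewise for $g$. For an integer $k\ge1$, let $OPT$ solve

$$\max_{X\subseteq\Omega,\ |X|\le k} f(X)-g(X).$$

As in [2], the parameters satisfy

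$$0\le A(i-1)\le\Big(1-\frac1k\Big)A(i),\qquad A(i)\ge0,\qquad 0\le B(i-1)\le B(i)\qquad(1\le i\le k).\tag{2}$$

We restate the algorithm of [2], numbering its iterations from 1. Ties are broken arbitrarily.

> **Algorithm 1: Deterministic Conditioned Greedy**
>
> 1. Set $S_0=\emptyset$. For $i=1,\dots,k$, perform steps 2 and 3.
> 2. Choose $u_i\in\Omega$ maximizing the *score* $A(i)f(u\mid S_{i-1})-B(i)g(u\mid\Omega\setminus u)$.
> 3. Put $X_i=\{u_i\}$ if its score is positive, and $X_i=\emptyset$ otherwise. Set $S_i=S_{i-1}\cup X_i$.
> 4. Return $S_k$.

**Definition 1.** Put $\ell(T)=\sum_{u\in T}g(u\mid\Omega\setminus u)$. The *curvature* [4] of $g$ is

$$c_g=1-\min_{u:\ g(\{u\})>0}\frac{g(u\mid\Omega\setminus u)}{g(\{u\})}\in[0,1],$$

with $c_g=0$ if $g\equiv0$.

**Property 1.**

(a) For every $T\subseteq\Omega$, we have $(1-c_g)g(T)\le\ell(T)\le g(T)$.

(b) If $O=O_1\cup\dots\cup O_m$, then $\sum_{j=1}^m f(S\cup O_j)\ge(m-1)f(S)+f(O)$ for every $S\subseteq\Omega$.

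*Proof.* (a) For $u\notin U$, submodularity and the definition of $c_g$ give

$$(1-c_g)g(u\mid U)\le(1-c_g)g(\{u\})\le g(u\mid\Omega\setminus u)\le g(u\mid U).$$

Build $T$ one element at a time and add these inequalities.

(b) For $U,V\supseteq S$, submodularity and monotonicity give $f(U)+f(V)\ge f(S)+f(U\cup V)$. Apply this $m-1$ times to merge the sets $S\cup O_j$, and use $f(S\cup O)\ge f(O)$. □

**Theorem 1.** *For every $O\subseteq\Omega$ with $|O|\le k$, the output of Algorithm 1 satisfies*

$$A(k)f(S_k)-B(1)(1-c_g)\,g(S_k)\ \ge\ \frac1k\sum_{i=1}^k\big[A(i)f(O)-B(i)g(O)\big].$$

*Proof.* The set $X_i$ maximizes $A(i)f(S_{i-1}\cup X)-B(i)\ell(X)$ over all $X$ with $|X|\le1$, because the score of $u$ is the value of this expression at $\{u\}$ minus its value at $\emptyset$.

Split $O$ into $k$ disjoint parts $O_1,\dots,O_k$ of size at most one. A maximum is at least an average, so

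$$\begin{aligned}
A(i)f(S_i)-B(i)\ell(X_i)&\ \ge\ \frac1k\sum_{j=1}^k\big[A(i)f(S_{i-1}\cup O_j)-B(i)\ell(O_j)\big]\\
&\ \ge\ A(i-1)f(S_{i-1})+\frac1k\big[A(i)f(O)-B(i)g(O)\big].
\end{aligned}\tag{3}$$

The second line uses Property 1(b), $(1-\frac1k)A(i)\ge A(i-1)$ and $\sum_j\ell(O_j)=\ell(O)\le g(O)$.

Add (3) over $i=1,\dots,k$. Since $f(S_0)=0$, the terms $A(i)f(S_i)$ cancel except for $A(k)f(S_k)$. The total cost subtracted on the left is

$$\sum_{i=1}^kB(i)\ell(X_i)\ \ge\ B(1)\ell(S_k)\ \ge\ B(1)(1-c_g)g(S_k),\tag{4}$$

by $B(i)\ge B(1)$, $\ell\ge0$ and Property 1(a). □

**Corollary 1** (Theorem 2 of [2]). *If $B(0)\le1$, then (1) holds.*

*Proof.* Take $O=OPT$. We have $g(S_k)\ge0$ and $B(1)(1-c_g)\ge B(0)(1-c_g)\ge B(0)-c_g$. □

The condition $B(0)\le1$ is not stated in [2], although all the special cases there satisfy it. Display (5) of that paper yields the coefficient $B(0)-B(k)c_g$, and the factor $B(k)$ is dropped in the following line. Theorem 1 implies the bound with $B(0)-B(k)c_g$ for all parameters, since $B(1)(1-c_g)\ge B(0)-B(k)c_g$. The next property shows that Corollary 1 omits no nontrivial choice of parameters for which (1) is valid.

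**Property 2.** Fix parameters satisfying (2) with $B(0)>1$. Then (1) holds on every instance if and only if $A\equiv0$.

*Proof.* If $A\equiv0$, then $S_k=\emptyset$ and the right side of (1) is at most zero.

Otherwise $A(k)>0$ by (2). Take $n\ge2$, $f(X)=\min\{|X|,1\}$ and $g=Mf$ with $M>1$. Then $\ell\equiv0$, $c_g=1$ and $OPT=\emptyset$. The algorithm accepts an element by iteration $k$ at the latest. Thus (1) reads $A(k)-(B(0)-1)M\ge0$, which fails for large $M$. □

**Remark.** Three steps of the earlier proofs have disappeared.

- Inequality (3) compares values of $f$, so it telescopes as it stands. The two auxiliary functions and the identity linking them (Lemma 1 of [8], Property 1 of [2]) are unnecessary.
- Rejection is the choice $X=\emptyset$. It needs no separate case, and we never have to check that an accepted element is new.
- Each element is charged once, at the weight of the iteration that selects it. The surrogate objective of [2] reweights all earlier elements in every iteration, which creates an error term that must then be bounded. Here that term never arises.

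## 4 Two Special Cases of the Deterministic Guarantee

Both cases of [2] take $A(i)=(1-\frac1k)^{k-i}$, with $0^0=1$. Then $A(i-1)=(1-\frac1k)A(i)$, and

$$A(k)=1,\qquad A(1)=\Big(1-\frac1k\Big)^{k-1}\ge e^{-1},\qquad \frac1k\sum_{i=1}^kA(i)=1-\Big(1-\frac1k\Big)^k\ge1-e^{-1}.\tag{5}$$

### 4.1 Case 1

Take $B=A$. Since $\emptyset$ is feasible, $f(OPT)-g(OPT)\ge0$. Substituting (5) into Theorem 1 therefore gives the following.

**Corollary 2.** $f(S_k)-e^{-1}(1-c_g)g(S_k)\ge(1-e^{-1})[f(OPT)-g(OPT)]$.

This implies Theorem 4 of [2], because $e^{-1}(1-c_g)\ge e^{-1}-c_g$.

### 4.2 Case 2

Take $B\equiv1$. The same substitution gives Theorem 6 of [2].

**Corollary 3.** $f(S_k)-(1-c_g)g(S_k)\ge(1-e^{-1})f(OPT)-g(OPT)$.

When $g$ is modular, $c_g=0$, and we recover the Distorted Greedy guarantee of [8] for submodular $f$.

## 5 Analysis of Random Conditioned Greedy

Now assume (2) with $n$ in place of $k$. The random algorithm of [2] samples its candidate.

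> **Algorithm 2: Random Conditioned Greedy**
>
> 1. Set $S_0=\emptyset$. For $i=1,\dots,n$, perform steps 2 and 3.
> 2. Draw $u_i$ uniformly from $\Omega$, independently of earlier draws.
> 3. Define $X_i$ and $S_i$ as in step 3 of Algorithm 1.
> 4. Return $S_n$.

**Theorem 2.** *For every $O\subseteq\Omega$ and $1\le t\le n$, Algorithm 2 satisfies*

$$E\big[A(t)f(S_t)-B(1)(1-c_g)g(S_t)\big]\ \ge\ \frac1n\sum_{i=1}^t\big[A(i)f(O)-B(i)g(O)\big].$$

*Proof.* Split $O$ into the $n$ parts $O\cap\{u\}$, $u\in\Omega$. The set $X_i$ maximizes $A(i)f(S_{i-1}\cup X)-B(i)\ell(X)$ over $X\subseteq\{u_i\}$. It therefore does at least as well as $O\cap\{u_i\}$, which is a uniformly random part.

Hence (3) holds with $n$ in place of $k$ and with its left side replaced by the conditional expectation given $u_1,\dots,u_{i-1}$. Take expectations and add over $i\le t$. Finish with (4), which holds for every outcome with $t$ in place of $k$. □

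For $B(0)\le1$, we may replace the coefficient by $B(0)-c_g$ as in Corollary 1. The choices $t=n$ and $t=k$ then give Theorems 8 and 9 of [2].

## 6 Two Special Cases of the Random Guarantee

Let $OPT$ now be an unconstrained maximizer of $f-g$, and take $A(i)=(1-\frac1n)^{n-i}$. We apply Theorem 2 with $t=n$, using (5) with $n$ in place of $k$.

### 6.1 Case 1

The choice $B=A$ gives the following bound, which implies Theorem 11 of [2].

**Corollary 4.** $E[f(S_n)-e^{-1}(1-c_g)g(S_n)]\ge(1-e^{-1})[f(OPT)-g(OPT)]$.

### 6.2 Case 2

The choice $B\equiv1$ gives Theorem 13 of [2].

**Corollary 5.** $E[f(S_n)-(1-c_g)g(S_n)]\ge(1-e^{-1})f(OPT)-g(OPT)$.

## 7 Conclusions

Both Conditioned Greedy guarantees follow from one observation: each iteration does at least as well as an average part of the optimum. Written in terms of function values, this is inequality (3), and its sum over the iterations is the theorem. The argument also gives a cost coefficient, $B(1)(1-c_g)$, that is valid for all admissible parameters.

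Curvature is used only in (4), to compare the cost $\ell$ seen by the algorithm with the true cost $g$. Any better lower bound on $\ell(S_k)$ for a particular class of costs would improve the guarantee without changing the rest of the proof.
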